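# A Short Proof of the PAC Guarantee for Active Classification of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of learning to classify dynamic objects whose classes are unknown Markov decision processes (MDPs). Ghosh and Topcu proposed a learning algorithm and a classification rule based on truncated beliefs. Their main theorem says that the two together are nearly optimal with high probability. We give a shorter proof in two steps. First, a single count of exploration episodes shows that the learned joint distribution of label and path is close to the true one in $\ell_1$, under every admissible policy. Second, classification accuracy is a 1-Lipschitz function of this distribution. The proof recovers the original error bound, needs only order $\epsilon^{-3}$ episodes for error $\epsilon$, and shows that the truncation is optional. Two of the original definitions must be read in the way the original proof uses them, and we show that the statement is false otherwise.

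## 1. Introduction

Suppose a technician must decide which of several faults has damaged a battery. She can charge it, drain it, or heat it. Each test costs money, gives a noisy reading, and changes the battery, so the best next test depends on what she has seen so far. This is *active classification*. Wu et al. (2019) modeled each class by an MDP and studied cost-bounded testing when the MDPs are known.

Ghosh & Topcu (n.d.) consider a technician who must first learn the MDPs, from training episodes whose labels are revealed afterwards. Their algorithm ACTLEARN explores for one class at a time. Their classifier then uses a posterior belief from which poorly estimated terms have been deleted. Their Theorem 8 is a probably approximately correct (PAC) guarantee for this pair.

Their proof, the only one we know of, controls the belief on individual paths. A belief is a ratio of products of estimates, so this calls for multiplicative error bounds, which are unavailable for rare events. The proof therefore divides classes, states, and transitions into good and bad ones, and uses nine lemmas to handle the cases and combine them.

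We never compare individual beliefs. Accuracy weights each belief by the probability of its path, and this weight cancels the small denominator. Additive errors then suffice, and the three divisions disappear. A rare class needs no separate argument, because its prior scales both how often it is explored and how much it matters. Hard-to-reach states are covered by one escape probability. Deleting rare transitions is one more additive error. Four short lemmas remain, and the only outside tool is Hoeffding's inequality.

For the learning part, the ideas are classical. Model-based PAC exploration goes back to Fiechter (1994). The simulation lemma and the pigeonhole count of visits to unknown states come from Kearns & Singh (2002); see also Brafman & Tennenholtz (2002). Seeking a model that is accurate for all policies at once is the viewpoint of reward-free exploration (Jin et al., 2020). Kwon et al. (2021) and Lee et al. (2023) also study hidden variables revealed in hindsight, but for cumulative rewards and with different, optimistic algorithms.

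For the classification part, one minus the accuracy is the conditional Gini impurity, which is the Bayes risk of the quadratic score of Brier (1950). Bayes risks of bounded losses are known to be Lipschitz in total variation (see Xu, 2020). We prove directly the version for unnormalized weights that we need. Our contribution is to show that these familiar ideas suffice for the theorem.

## 2. Notation and Problem Definition

Write $[M]=\{1,\dots,M\}$, and let $\|\cdot\|$ denote the $\ell_1$ norm. There are $M$ MDPs. They share a set $S$ of $N_S$ states, an initial state $\hat s$, a set $A$ of $N_A$ actions, and a cost function, all known. Class $i$ has an unknown transition function $T_i^*$ and an unknown prior probability $p^*(i)$.

Each episode draws a fresh label from $p^*$ and produces a path
$$P=(s_0=\hat s,a_0,s_1,\dots,a_{H-1},s_H)$$
in the corresponding MDP. The label is then revealed.

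Policies may be randomized and may depend on the history $P_h=(s_0,a_0,\dots,s_h)$. Let $\Pi$ be the set of policies that keep the cost within a budget $D$ on every path. A free *Halt* action, leading to an absorbing state, is always available.

A *kernel* is a function $U\ge0$ on $S\times A\times S$ with $\sum_{s'}U(s,a,s')\le1$. Under a policy $\pi$, it gives paths the weights
$$W_\pi[U](P)=\prod_{h=0}^{H-1}\pi(a_h\mid P_h)\,U(s_h,a_h,s_{h+1}),$$
which sum to at most 1.

For $K\subseteq S$, let $U|_K$ be $U$ with its entries for $s\notin K$ set to zero. A path *escapes* $K$ if one of $s_0,\dots,s_{H-1}$ lies outside $K$. In class $i$ this has probability
$$esc_i(\pi,K)=1-\big\|W_\pi[T_i^*|_K]\big\|=\big\|W_\pi[T_i^*]-W_\pi[T_i^*|_K]\big\|. \tag{1}$$

### Classification

The true joint distribution of label and path is
$$\mu_\pi(i,P)=p^*(i)\,W_\pi[T_i^*](P).$$
For any nonnegative array $x(i,P)$, define
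$$b_x(i\mid P)=\frac{x(i,P)}{\sum_jx(j,P)},\qquad F(x)=\langle x,b_x\rangle=\sum_P\frac{\sum_ix(i,P)^2}{\sum_ix(i,P)},$$
with $0/0=0$. The policy's factors cancel in $b_{\mu_\pi}$, leaving the true posterior belief on every path that can occur. The accuracy of $\pi$ is the expected belief in the correct label:
$$classify^*(\pi)=F(\mu_\pi).$$
Let $\pi^*$ maximize this over $\Pi$. As in the original theorem, all maximizations are exact and only the number of samples is at issue.

## 3. Active Learning and Sample Complexity

We describe the learning algorithm and analyze what it learns. We then define the truncated classifier and prove the theorem.

The parameters are integers $n\ge1$ and $n_S\ge N_A$, and positive numbers $\epsilon_M,\beta_M,\epsilon_T,\beta_T,\epsilon_S$. Put $m=\lfloor n_S/N_A\rfloor$. Our $M,n,\epsilon_M,\beta_M$ are Ghosh and Topcu's $N_{MDP},n_{MDP},\epsilon_{MDP},\beta_{MDP}$.

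### ACTLEARN

The algorithm keeps the empirical prior $p$ and the empirical transition functions $T_i$. It also keeps $count(i,s,a)$, the number of times $a$ was taken at $s$ in episodes with label $i$. The set of states *known* for class $i$ is
$$S_i'=\{s: count(i,s,a)\ge m\text{ for all }a\}.$$
Each class $i$ in turn is the *target* for $n$ episodes, which run as follows.

1. Choose $\sigma\in\Pi$ to maximize the estimated escape probability $1-\|W_\sigma[T_i|_{S_i'}]\|$.
2. At states in $S_i'$, follow $\sigma$. At any other state $s$, take an action minimizing $count(i,s,a)$. As in the original, this *balanced wandering* does not consult the cost.
3. When the label is revealed, update $p$ and the counts, transition estimates, and known set of that label.

**First convention.** Ghosh and Topcu call a state known after $n_S$ visits, and infer in their Lemma 2 that every action has then been tried $m$ times. We take this property as the definition. The inference can fail for visits made while another class is the target, and the theorem then fails with it (Section 4).

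We use Hoeffding's (1963) inequality in its time-uniform form (see Howard et al., 2020). Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration, and let $q_t$ be the conditional mean of $X_t$ given the past. For $x>0$, $k_0\ge1$, and either fixed sign,
$$\Pr\Big[\exists k\ge k_0:\ \pm\sum_{t\le k}(X_t-q_t)\ge kx\Big]\le e^{-2k_0x^2}. \tag{2}$$
The standard derivation is recalled in Section 4.

**Lemma 1.** *Outside an event of probability at most*
$$\delta_1=2Me^{-2Mn\epsilon_M^2}+2MN_S^2N_Ae^{-2m\epsilon_T^2},$$
*the following hold for every $i$. The final prior satisfies $|p(i)-p^*(i)|\le\epsilon_M$. Throughout the run, $T_i|_{S_i'}$ and $T_i^*|_{S_i'}$ differ by at most $\epsilon_T$ in each entry.*

*Proof.* For each $(i,s,a)$, draw in advance an infinite list of independent successors from $T_i^*(s,a,\cdot)$, and let the process read them in order. Whenever $s\in S_i'$, the estimate $T_i(s,a,s')$ is the frequency of $s'$ in an initial segment of length at least $m$. Apply (2) to each of these $MN_S^2N_A$ frequencies, and to the frequency of each class among the $Mn$ labels. Take a union bound. □

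The next lemma passes from transitions to paths.

**Lemma 2.** *If kernels $U$ and $V$ differ by at most $\eta$ in each entry, then $\|W_\pi[U]-W_\pi[V]\|\le HN_S\eta$ for every policy $\pi$.*

*Proof.* Let a history ending at $s$ have weights $u$ and $v$ under the two kernels. For each action $a$,
$$\sum_{s'}|uU(s,a,s')-vV(s,a,s')|\le|u-v|\sum_{s'}U(s,a,s')+vN_S\eta\le|u-v|+vN_S\eta.$$
Average over $a$ according to $\pi$, and sum over the histories of a given length. The weights $v$ sum to at most 1, so each of the $H$ steps adds at most $N_S\eta$ to a distance that starts at zero. □

We now bound the probability of escaping the final known sets, for all classes together.

**Lemma 3.** *Outside the event of Lemma 1 and a further event of probability at most $\delta_2=e^{-2Mn\epsilon_S^2}$, the final known sets satisfy, for every $\pi\in\Pi$,*
$$\sum_ip^*(i)\,esc_i(\pi,S_i')\le M\Big(\frac{N_Sn_S}{n}+\epsilon_S\Big)+2HN_S\epsilon_T.$$

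*Proof.* At the start of episode $t$, let $i_t$ be the target, $K_t$ its known set, and $\sigma_t$ the chosen policy. Let $X_t$ indicate that the label is $i_t$ and the path escapes $K_t$. The agent follows $\sigma_t$ until it escapes, so the conditional mean of $X_t$ is
$$q_t=p^*(i_t)\,esc_{i_t}(\sigma_t,K_t).$$
If $X_t=1$, the first action taken outside $K_t$ raises a count that was below $m$. Hence $\sum_tX_t\le MN_SN_Am\le MN_Sn_S$. By (2), except with probability $\delta_2$,
$$\sum_{t=1}^{Mn}q_t\le MN_Sn_S+Mn\epsilon_S. \tag{3}$$

By (1) and Lemmas 1 and 2, the estimated and true probabilities of escaping $K_t$ in class $i_t$ differ by at most $HN_S\epsilon_T$, under every policy. The policy $\sigma_t$ maximizes the estimate, and $K_t\subseteq S_{i_t}'$. Therefore
$$esc_{i_t}(\pi,S_{i_t}')\le esc_{i_t}(\pi,K_t)\le esc_{i_t}(\sigma_t,K_t)+2HN_S\epsilon_T.$$
Multiply by $p^*(i_t)/n$ and sum over $t$. Each class is the target $n$ times, so (3) gives the claim. □

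We turn to the classifier. Obtain $\bar p$ from $p$ by zeroing the entries below $\beta_M+\epsilon_M$. Obtain $\bar T_i$ from $T_i|_{S_i'}$ by zeroing the entries below $\beta_T+\epsilon_T$. Ghosh and Topcu's truncated belief, defined in their equations (12)–(15), is
$$\bar b(i\mid P)=\frac{\bar p(i)\prod_{h<H}\bar T_i(s_h,a_h,s_{h+1})}{\sum_j\bar p(j)\prod_{h<H}\bar T_j(s_h,a_h,s_{h+1})}.$$

**Second convention.** This formula requires $s_0,\dots,s_{H-1}$ to be known. These are the times covered by the exploration step and by the original analysis (their equation (11) and Lemma 6). Read literally, their equation (14) also requires $s_H$ to be known, which makes the theorem false (Section 4).

Put $\nu_\pi(i,P)=\bar p(i)\,W_\pi[\bar T_i](P)$. The accuracy that the agent predicts and the accuracy that it actually attains are, respectively,
$$\overline{classify}(\pi)=\langle\nu_\pi,\bar b\rangle=F(\nu_\pi),\qquad\overline{classify^{\#}}(\pi)=\langle\mu_\pi,\bar b\rangle.$$
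The algorithm $\overline{\text{ACTCLASS}}$ returns a policy $\hat\pi\in\Pi$ maximizing the first. Set
$$\Delta=M\Big(\beta_M+2\epsilon_M+\epsilon_S+\frac{N_Sn_S}{n}\Big)+HN_S(\beta_T+4\epsilon_T).$$

**Theorem 4** (Theorem 8 of Ghosh and Topcu, with explicit parameters). *Let $\epsilon,\delta\in(0,1)$, and suppose $2\Delta\le\epsilon$ and $\delta_1+\delta_2\le\delta$. Then, with probability at least $1-\delta$ over the run of* ACTLEARN,
$$\overline{classify^{\#}}(\hat\pi)\ge classify^*(\pi^*)-\epsilon.$$
*The two conditions can be met with a total number of episodes*
$$Mn=O\Big(\frac{M^2N_S^3N_AH^2}{\epsilon^3}\,L\Big),\qquad L=\ln\frac{5MN_S^2N_A}{\delta}.$$

The proof needs one fact about beliefs.

**Lemma 5.** *For nonnegative arrays $x$ and $y$, we have $|F(x)-F(y)|\le\|x-y\|$.*

*Proof.* Since $F$ is a sum over paths, it suffices to treat $f(z)=\sum_iz_i^2/\sum_iz_i$ for $z\in\mathbb R_{\ge0}^M$. For $z\ne0$, put $b=z/\|z\|$. Then
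$$\frac{\partial f}{\partial z_i}=2b_i-\sum_jb_j^2\in[-1,1],$$
because $b_i^2\le\sum_jb_j^2\le1$ and $2b_i-b_i^2\le1$. For two nonzero vectors, integrate along the segment between them. If one vector is zero, use $0\le f(z)\le\|z\|$. □

*Proof of Theorem 4.* With probability at least $1-\delta$, the conclusions of Lemmas 1 and 3 hold. Zeroing an entry moves it by less than its threshold. So $\bar p$ is entrywise within $\beta_M+2\epsilon_M$ of $p^*$, and $\bar T_i$ is entrywise within $\beta_T+2\epsilon_T$ of $T_i^*|_{S_i'}$.

Pass from $\mu_\pi$ to $\nu_\pi$ by replacing first $T_i^*$ with $T_i^*|_{S_i'}$, then this with $\bar T_i$, and finally $p^*$ with $\bar p$. By (1) and Lemmas 2 and 3, every $\pi\in\Pi$ satisfies
$$\|\mu_\pi-\nu_\pi\|\le\sum_ip^*(i)\,esc_i(\pi,S_i')+HN_S(\beta_T+2\epsilon_T)+M(\beta_M+2\epsilon_M)\le\Delta.$$
Now use Lemma 5, the optimality of $\hat\pi$, and $0\le\bar b\le1$, in that order:
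$$F(\mu_{\pi^*})\le F(\nu_{\pi^*})+\Delta\le\langle\nu_{\hat\pi},\bar b\rangle+\Delta\le\langle\mu_{\hat\pi},\bar b\rangle+2\Delta. \tag{4}$$
This is the required inequality.

For the number of episodes, take
$$\beta_M=\epsilon_M=\epsilon_S=\frac{\epsilon}{20M},\qquad\beta_T=\epsilon_T=\frac{\epsilon}{20HN_S},$$
$$m=\Big\lceil\frac{200H^2N_S^2L}{\epsilon^2}\Big\rceil,\qquad n_S=N_Am,\qquad n=\Big\lceil\frac{20MN_Sn_S}{\epsilon}\Big\rceil.$$
Then $\Delta\le\epsilon/2$. Since $n\ge Mm$, every exponential in $\delta_1+\delta_2$ is at most $e^{-L}$, so $\delta_1+\delta_2\le\delta$. □

The original proof ends with an explicit error bound in terms of its parameters. Section 4 checks that (4) also gives that bound, under the same conditions.

**Remark.** The truncation can be dropped. Fill the unsampled rows of $T_i$ with arbitrary distributions, and put $\rho_\pi(i,P)=p(i)W_\pi[T_i](P)$. Both $\rho_\pi$ and $\mu_\pi$ have mass 1, and $\rho_\pi\ge\nu_\pi$. Hence
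$$\|\mu_\pi-\rho_\pi\|=2\|(\mu_\pi-\rho_\pi)_+\|\le2\|\mu_\pi-\nu_\pi\|\le2\Delta.$$
Repeating (4) with $\rho$ in place of $\nu$ shows that planning and classifying with the plain empirical model loses at most $4\Delta$.

## References

Brafman, R. I. and Tennenholtz, M. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

Brier, G. W. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

Fiechter, C.-N. Efficient reinforcement learning. In *COLT*, pp. 88–97, 1994.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper, n.d.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

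Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. In *ICML*, 2020. arXiv:2002.02794.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49(2–3):209–232, 2002.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. In *NeurIPS*, 2021. arXiv:2102.04939.

Lee, J. N., Agarwal, A., Dann, C., and Zhang, T. Learning in POMDPs is sample-efficient with hindsight observability. In *ICML*, 2023. arXiv:2301.13857.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *American Control Conference*, pp. 1216–1223, 2019.

Xu, A. Continuity of generalized entropy and statistical learning. arXiv:2012.15829, 2020.

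## 4. Appendix

**Inequality (2).** Hoeffding's lemma states that $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$. Applied conditionally with $\lambda=\pm4x$, it shows that
$$Y_k=\exp\Big(\pm4x\sum_{t\le k}(X_t-q_t)-2kx^2\Big)$$
is a nonnegative supermartingale with $Y_0=1$. Such a process ever reaches a level $c$ with probability at most $1/c$ (Ville, 1939). On the event in (2), it reaches $e^{2k_0x^2}$. □

**The original error bound.** Put $\alpha_M=\epsilon_M/\beta_M$ and $\alpha_T=\epsilon_T/\beta_T$. Ghosh and Topcu have a further parameter $\beta_S>0$. They assume $\alpha_M\le1/2$, $\alpha_T\le1/(2H)$, and
$$\big((\beta_M-\epsilon_M)(\beta_S-3H\alpha_T-2HN_S\beta_T)-\epsilon_S\big)\,n\ge N_Sn_S. \tag{5}$$
Their error bound is
$$E=48\alpha_M+48H\alpha_T+M(\beta_M+2\epsilon_M)+\beta_S+\beta_T+2\epsilon_T.$$

The bound is trivial unless $E<1$, so we may assume $\alpha_T\le1/4$ and $0<\beta_M-\epsilon_M\le1/M$. Then (5) gives
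$$\beta_S\ge2HN_S\beta_T+M(N_Sn_S/n+\epsilon_S),$$
and hence $\Delta\le M(\beta_M+2\epsilon_M)+\beta_S$.

The thresholds and Lemma 1 also give $p^*\ge(1-\alpha_M)\bar p$ and $T_i^*\ge(1-\alpha_T)\bar T_i$. Thus $\mu_\pi\ge(1-\alpha_M-H\alpha_T)\nu_\pi$, and the last step of (4) loses at most $\alpha_M+H\alpha_T$. The total loss is at most $\Delta+\alpha_M+H\alpha_T\le E$.

Our failure probability is no larger than theirs. The term $\delta_1$ is the union bound over the estimates in their Lemmas 1 and 2, and $\delta_2$ is at most the term $e^{-2\epsilon_S^2(\beta_M-\epsilon_M)n}$ in their Lemma 6.

For comparison with Theorem 4, fix the problem size and $\delta$. The conditions $E\le\epsilon$ and (5) force $\epsilon_T=O(\epsilon^2)$ and $n/n_S=\Omega(\epsilon^{-2})$. The original analysis therefore needs $\Omega(\epsilon^{-6})$ episodes.

**Why the conventions are needed.** In both examples below, costs are zero, classes are equally likely, and unspecified transitions lead to the Halt state. A state becomes known after $n_S$ visits, as in the literal definition. "With high probability" refers to $n/n_S\to\infty$, which the original conditions force as $\epsilon\to0$.

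*First convention.* Take three classes, $H=2$, and actions *left*, *right*, *Halt*, with ties broken in that order. In classes 2 and 3, both *left* and *right* lead from $\hat s$ to $u$. In class $i\in\{2,3\}$, *right* leads from $u$ to $v_i$. Playing *right* twice has accuracy 1.

Class 1 never visits $u$. While it is the target, its counts at $u$ stay zero, so the agent always plays *left* there. Once $\hat s$ is known for class 1, all policies tie and the agent also plays *left* at $\hat s$. With high probability, $u$ therefore becomes known for classes 2 and 3 before either is the target.

From then on, the action at $u$ cannot affect escape, so it remains *left*. The pair $(u,\textit{right})$ is never sampled, and paths through it get zero estimated weight and zero belief. Every other path is equally likely in classes 2 and 3. The attained accuracy is at most $2/3$, whether or not $s_H$ is required to be known.

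*Second convention.* Take two classes, $H=1$, and actions *Halt*, *test*, with ties broken in that order. In class $i$, *test* leads from $\hat s$ to $v_i$, so the optimal accuracy is 1.

Once $\hat s$ is known for the target, all policies tie and the agent halts. With high probability, $\hat s$ is known for class 2 before that class becomes the target. Then $v_1$ is visited at most $n_S/2$ times and never becomes known. It also stays unknown under our first convention, since no action is ever taken there.

If the belief requires $s_H$ to be known, class 1 gets belief zero after *test*. Since *Halt* reveals nothing, the attained accuracy is at most $1/2$.
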